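\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.6in,textheight=24.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\U}{\mathfrak U}
\newcommand{\T}{\mathfrak T}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Is}{\mathcal I}
\newcommand{\Fs}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\begin{document}
\title{When is the odds ratio the only representation\\ of statistical dependence?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dependence may be defined as what must be added to the margins to recover a joint distribution. That definition has many solutions, among them copulas and odds ratios. This paper gives conditions under which only one remains. We consider densities, on all standard Borel spaces, which are bounded and bounded away from zero on a finite union of rectangles and vanish elsewhere. We make three requirements. Dependence determines the support, and combines in exactly one way with any margins feasible on it. Equality of dependence survives relabelling a variable or appending independent noise to it. Three variables can be given any feasible margins without altering the dependence between each one and the other two. We prove that two distributions then have the same dependence if and only if their density ratio factorises. No continuity is assumed, and none of the three requirements can be omitted. For densities bounded and bounded away from zero everywhere, we also characterise the groups of marginal reweightings and transformations which separate margins from dependence in every dimension. Each acts by reweighting on a sub-$\sigma$-field and, like a copula, by transformation within its fibres.
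\end{abstract}

\section{Introduction}\label{sec:intro}

Comparing association across populations, or building a joint model from separately chosen margins, presupposes an answer to one question: when do two distributions with different margins have the same dependence? There are two classical answers. Following Sklar (1959), they do when they differ by increasing transformations of the variables. Following Yule (1912) and Mosteller (1968), they do when they have the same support and differ by a reweighting of each variable:
\begin{equation}\label{eqn:yule}
\frac{\dd\pi'}{\dd\pi}(x,y)=\alpha(x)\beta(y),\qquad \alpha,\beta>0 .
\end{equation}
The first answer leads to the copula and the second to odds ratios. They disagree, as reweighting a variable generally changes the copula.

Geenens (2023) proposed to settle the matter from first principles. He defined dependence as the information that identifies a distribution within its Fr\'echet class, asked that it vary independently of the margins, and argued that this leads to (\ref{eqn:yule}) for variables of every type. The pivotal step is his Fact 3.1, according to which dependence can be read from either family of conditional densities alone. The argument for it compares distributions with the \emph{same} margins, however, and so leaves open how different Fr\'echet classes are to be matched. Example \ref{ex:pearson} below meets his definition, is invariant under relabelling, and violates that Fact. What, if anything, forces (\ref{eqn:yule})?

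Earlier work does not answer this. Edwards (1963) and Altham (1970) obtain odds ratios by postulating the property of conditional distributions just mentioned. Osius (2009), Geenens et al.\ (2025) and Lin (2026) show, in various settings, that odds ratios do provide a decomposition into margins and dependence. The axiomatic derivations of proportional fitting and entropy minimisation by Shore and Johnson (1980), Balinski and Demange (1989) and Csisz\'ar (1991) are closer to our purpose. They postulate some form of consistency on subtables, together with regularity or monotonicity conditions.

We show that the missing ingredient is a third variable. Geenens (2023, Section 7) suggests extending his definition to collections of random vectors. A weak consistency between the ways of splitting three variables into two groups, combined with invariance under randomised relabelling, forces (\ref{eqn:yule}) (Theorem \ref{thm:main}). We assume nothing about conditioning, and no continuity, measurability or optimisation principle for the notion of dependence. The result covers densities bounded and bounded away from zero on a finite union of rectangles, and hence all finite tables, with or without structural zeros. As in Geenens (2023), the support is taken to be part of the dependence.

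Copulas escape this theorem because they use the order of the sample space. Our second result therefore drops invariance under relabelling. For densities bounded and bounded away from zero, Theorem \ref{thm:groups} gives the structure of every group of marginal operations which separates margins from dependence in all dimensions. On a countable space only Yule's group does so. On the unit interval, with increasing transformations, there is one such group for each open subset of $(0,1)$, and Yule's and Sklar's are the two extremes. The proof uses the theorem of Polymath (2018) on homogeneous length functions.

Section \ref{sec:heur} explains the role of the third variable. Section \ref{sec:prop} states the requirements and draws their consequences, which lead to uniqueness in Section \ref{sec:unique}. Section \ref{sec:groups} treats groups, and Section \ref{sec:ccl} concludes. Proofs are in the Appendix.

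\section{Heuristic}\label{sec:heur}

Whatever dependence is, `having the same dependence' is an equivalence relation. Saying that margins and dependence are free coordinates for a distribution means that each equivalence class meets each Fr\'echet class exactly once. This leaves much freedom.

\begin{example}\label{ex:pearson} \textbf{Generalised odds ratios.} Let $\chi(t)=\log t$ for $0<t\le1$ and $\chi(t)=\frac12\log t$ for $t\ge1$. For a positive table, let $\varrho_{xy}=p_{xy}/(p_{x\bullet}p_{\bullet y})$ be its Pearson ratios. In the manner of Kateri and Papaioannou (1995), declare two tables equivalent when
\begin{equation}\label{eqn:pearson}
\chi(\varrho'_{xy})-\chi(\varrho_{xy})=f(x)+g(y)
\end{equation}
for some $f$ and $g$. Each class contains exactly one table with any given positive margins (Lemma \ref{lem:scaling} below), and the labels of the categories play no role. A $(2\times2)$-table has the single dependence parameter $\chi(\varrho_{00})+\chi(\varrho_{11})-\chi(\varrho_{01})-\chi(\varrho_{10})$. The tables
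\begin{equation}\label{eqn:tables}
\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix}\qquad\text{and}\qquad\frac1{12}\begin{pmatrix}6&2\\1&3\end{pmatrix}
\end{equation}
have the same conditional distributions of $Y$ given $X$. Yet that parameter is $\log 6$ for the first and $\log\sqrt{35}$ for the second. \qed
\end{example}

Now draw $X_1$ and $X_2$ independently given $Y$, both with conditional density $p(x|y)$. The unordered pair $\{X_1,X_2\}$ is sufficient for $Y$. Change the margin of $X_1$, keeping the other two margins and the dependence between each variable and the other two. If sufficiency is a feature of dependence, then $X_1$ and $X_2$ remain conditionally independent, with densities $p'$ and $p$, and their unordered pair remains sufficient. Hence
\[p'(x_1|y)\,p(x_2|y)\ \propto\ p'(x_2|y)\,p(x_1|y)\qquad\text{as functions of }y .\]
For positive densities this says that $p'/p$ factorises, which is (\ref{eqn:yule}).

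Two difficulties remain. First, the preservation of sufficiency has to be proved. Second, the argument only detects $(2\times2)$-odds ratios, and on a support with holes these need not determine the class (\ref{eqn:yule}). A $(3\times3)$-table with an empty diagonal has none at all.

\section{Notions of dependence and their properties}\label{sec:prop}

\subsection{Framework}

A \emph{space} is a standard Borel space with a finite non-zero reference measure, always denoted $m$. Products carry the product measure, $[0,1]$ carries Lebesgue measure $\lambda$, and null sets are ignored. A finite measure is \emph{regular} if its density is bounded and bounded away from zero. A Markov kernel is regular if the same holds jointly in its two arguments. A \emph{relabelling} is a bimeasurable bijection $\Phi$ between two spaces (up to null sets) such that the push-forward $\Phi_*m$ is regular. Its inverse is then also a relabelling.

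A distribution on $\X_1\times\dots\times\X_d$ is \emph{admissible} if its margins are regular, its density vanishes outside a finite union $\Ss$ of measurable rectangles, and that density is bounded and bounded away from zero on $\Ss$. We call $\Ss$ its \emph{support}. Each $\X_i$ can be divided into finitely many \emph{cells} of positive measure so that $\Ss$ is a union of products of cells. Margins are \emph{feasible} on $\Ss$ if they are those of an admissible distribution with support $\Ss$.

An admissible distribution of $(X_1,X_2,X_3)$ has three \emph{splits}. The split $X_1|(X_2,X_3)$ is the same distribution regarded as a bivariate one. Its second space is the support of $(X_2,X_3)$, with the restricted product measure. Each split is admissible.

We need the following scaling result. For $\psi=\exp$ it belongs to a classical line of work (Beurling, 1960; Csisz\'ar, 1975; Nussbaum, 1993; Carlier and Laborde, 2020). Appendix \ref{app:A} proves the form used here.

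\begin{lemma}\label{lem:scaling}
Let $\psi:\mathbb R\to(0,\infty)$ be continuous, with $\psi(s+a)\ge e^a\psi(s)$ for all $s$ and all $a\ge0$. Let $h$ be bounded and measurable on a support $\Ss$. For any margins feasible on $\Ss$, exactly one distribution with those margins has a density of the form
\[\psi\big(h(x)+f_1(x_1)+\dots+f_d(x_d)\big)\,\mathbf 1_{\Ss}(x)\]
with bounded measurable $f_1,\dots,f_d$.
\end{lemma}

\subsection{Three requirements}

\begin{definition}
A \textbf{notion of dependence} assigns to every pair of spaces $\X,\Y$ an equivalence relation $\sim$ on the admissible distributions on $\X\times\Y$, which is unaffected by exchanging the two variables.
\end{definition}

We consider the following requirements.
\begin{itemize}
\item[(D1)] \emph{Decomposition.} Equivalent distributions have the same support. For every admissible $\pi$ and all margins feasible on its support, exactly one $\pi'\sim\pi$ has those margins.
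\item[(D2)] \emph{Recoding.} If $\pi\sim\pi'$, they remain equivalent when the same relabelling of $Y$ is applied to both. Also $\pi\otimes\lambda\sim\pi'\otimes\lambda$ on $\X\times(\Y\times[0,1])$.
\item[(D3)] \emph{Coherence.} For every admissible trivariate $\tau$ and all margins feasible on its support, some admissible $\tau'$ with that support and those margins is equivalent to $\tau$ in each of the three splits.
\end{itemize}
Requirement (D1) formalises the decomposition of Geenens (2023, Sections 2 and 3.4). Requirement (D2) is his equivariance principle (Section 3.3), extended to randomised recodings in the spirit of Chentsov (1982). It only compares distributions to which the \emph{same} recoding is applied. Requirement (D3) holds whenever three variables have a joint dependence which can be carried to new margins and which determines the dependence in each split.

\subsection{Noise and sufficiency}

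For the rest of Section \ref{sec:prop}, $\sim$ satisfies (D1)--(D3) and joint distributions are admissible. A \emph{statistic} is a Borel map $t$ from $\Y$ to a standard Borel space $\T$, which receives the reference measure $t_*m$. Write $\pi^t$ for the distribution of $(X,t(Y))$. Call $t$ \emph{sufficient} if $X$ and $Y$ are independent given $t(Y)$.

\begin{lemma}\label{lem:recode}
Let $\rho$ be a regular distribution on $\Y$. If the densities of $\pi$ and $\pi'$ with respect to $m\otimes\rho$ are both functions of $(x,t(y))$, then $\pi\sim\pi'\iff\pi^t\sim(\pi')^t$.
\end{lemma}

For a regular kernel $r$ from $\Y$ to a space $\U$, let $\pi r$ be the distribution $\pi(\dd x,\dd y)\,r_y(\dd u)$ on $\X\times(\Y\times\U)$. The next lemma goes well beyond (D2), as the noise may depend on $Y$ and may differ on the two sides.

\begin{lemma}\label{lem:noise}
For every $\pi$ and all regular kernels $r,r'$ from $\Y$ to $\U$, we have $\pi r\sim\pi r'$.
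\end{lemma}

It follows that sufficiency is indeed a feature of dependence.

\begin{proposition}\label{prop:suff}
If $\pi\sim\pi'$ and $t$ is sufficient under $\pi$, then $t$ is sufficient under $\pi'$ and $\pi^t\sim(\pi')^t$.
\end{proposition}

\subsection{Odds ratios and marginal replacements}

The argument of Section \ref{sec:heur} can now be made rigorous.

\begin{proposition}\label{prop:odds}
Let $\pi\sim\pi'$ have the same $Y$-margin, and put $D=\log(\dd\pi'/\dd\pi)$. Then
\[D(x,y)-D(x,y')=D(x',y)-D(x',y')\]
for almost all $(x,x',y,y')$ such that the four points lie in the support.
\end{proposition}

To go beyond $(2\times2)$-odds ratios, we write $Y$ as the sum of two shares in a compact group, each independent of $X$. This is the one-time pad (Shannon, 1949). In two splits of the resulting triple, $(2\times2)$-odds ratios determine the whole class (\ref{eqn:yule}), and coherence transfers this to the third split. We obtain, for admissible distributions, the invariance expressed by Fact 3.1 of Geenens (2023).

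\begin{proposition}\label{prop:replace}
Two admissible distributions with the same conditional distribution of $Y$ given $X$ are equivalent.
\end{proposition}

\section{Uniqueness of the representation}\label{sec:unique}

\subsection{The equivalence classes of dependence}

\begin{theorem}\label{thm:main}
Exactly one notion of dependence on the admissible distributions satisfies \textup{(D1)--(D3)}. Under it, $\pi\sim\pi'$ if and only if $\pi$ and $\pi'$ have the same support and satisfy (\ref{eqn:yule}).
\end{theorem}

Under these requirements, the only dependence-preserving way of changing margins is thus the biproportional fit. For regular distributions, every complete representation of dependence is a one-to-one function of the odds ratios. Note that the notion must be defined on all spaces, even if the conclusion is wanted only for finite tables, since the proof passes through continuous variables.

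\subsection{Each requirement is needed}

\begin{example} \textbf{Without (D1).} The relation `having the same support' satisfies (D2) and (D3). \qed
\end{example}

\begin{example} \textbf{Without (D2).} Declare two densities $p,p'$ equivalent if they have the same support and $\chi(p')-\chi(p)=f(x)+g(y)$ on it, with $f,g$ bounded. Lemma \ref{lem:scaling} with $\psi=\chi^{-1}$ gives (D1) for $d=2$ and (D3) for $d=3$. With uniform probabilities as reference measures, the contrasts of $\chi(p)$ for the tables (\ref{eqn:tables}) are $\log6$ and $\log(9/\sqrt2)$. So this notion is not (\ref{eqn:yule}). \qed
\end{example}

\begin{example} \textbf{Without (D3).} For regular distributions use (\ref{eqn:pearson}), with $\varrho=\dd\pi/\dd(\pi_X\otimes\pi_Y)$ and bounded $f,g$. On all other supports use (\ref{eqn:yule}). Lemma \ref{lem:scaling} gives (D1), when in the regular case we take $\psi=\chi^{-1}$ and the target margins as reference measures. Recodings preserve Pearson ratios, so (D2) holds. By Example \ref{ex:pearson}, this notion is not (\ref{eqn:yule}). \qed
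\end{example}

\subsection{Unbounded densities}

One direction of the theorem extends to arbitrary densities under a continuity assumption.

\begin{corollary}\label{cor:unbounded}
Let $\mathcal P$ be a family of distributions with densities on $\X\times\Y$ which contains the regular ones. Let $\simeq$ be an equivalence relation on $\mathcal P$ which agrees, on regular distributions, with a notion satisfying \textup{(D1)--(D3)}. Suppose that $\pi\simeq\pi'$ whenever $\pi,\pi'\in\mathcal P$ are mutually absolutely continuous and are total variation limits of pairs $\pi_n\simeq\pi_n'$. Then any two members of $\mathcal P$ related by (\ref{eqn:yule}) are equivalent.
\end{corollary}

On the family of all positive densities, which includes the non-degenerate Gaussian ones, the relation (\ref{eqn:yule}) itself has this continuity property. Indeed, equality of odds ratios passes to almost everywhere limits.

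\section{Odds ratios versus copulas}\label{sec:groups}

\subsection{Groups of marginal operations}

Copulas and odds ratios are both maximal invariants under operations performed on each variable separately. We now ask which other groups of such operations could serve. Neither (D2) nor (D3) is assumed in this section.

Fix a space $\X$, with $m$ a probability measure. A \emph{marginal operation} $g$ is a reweighting followed by a relabelling:
\[g\mu=(\phi_g)_*(e^{c_g}\mu),\]
where $c_g\in L_\infty(m)$ and $\phi_g$ is a relabelling of $\X$. Let $G$ be a group of marginal operations containing the \emph{scalars}, that is, the multiplications by positive constants. No topology is imposed on $G$. Two regular distributions on $\X^d$ are $G$-equivalent if $\pi'=(g_1\otimes\dots\otimes g_d)\pi$ for some $g_1,\dots,g_d\in G$.

\begin{definition}
The group $G$ \textbf{decomposes} in dimension $d$ if every $G$-equivalence class on $\X^d$ contains exactly one distribution with any given regular margins.
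\end{definition}

\begin{theorem}\label{thm:groups}
The group $G$ decomposes in every dimension $d\ge2$ if and only if there is a sub-$\sigma$-field $\Is$ of $\X$ such that:
\begin{itemize}
\item[(a)] every $\phi_g$, $g\in G$, leaves every set of $\Is$ invariant;
\item[(b)] $\{c_g:g\in G\}=L_\infty(\Is)$;
\item[(c)] for any regular distributions $\mu,\mu'$ which agree on $\Is$, exactly one $g\in G$ has $c_g=0$ and $g\mu=\mu'$.
\end{itemize}
\end{theorem}

Such a group can therefore change the probabilities of events in $\Is$ only by reweighting, as Yule does. Once these are fixed, it can change the margin only by transformation, as Sklar does. The proof shows that unless $c_g\circ\phi_g\ge c_g$, applying $g$ to many coordinates changes some joint distribution without changing its margins. That inequality makes $\|c_g\|_\infty$ a homogeneous length function on $G$, and such functions vanish on commutators (Polymath, 2018).

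\subsection{Particular cases}

\begin{corollary}\label{cor:discrete}
On a countable space, the only group which decomposes in every dimension is the group of all reweightings.
\end{corollary}

For an open set $O\subseteq(0,1)$, let $G_O$ consist of the marginal operations on $[0,1]$ such that $\phi_g$ is an increasing homeomorphism fixing every point outside $O$, and $c_g$ is constant on each component of $O$.

\begin{corollary}\label{cor:interval}
Let $\X=[0,1]$, and suppose that every $\phi_g$, $g\in G$, is increasing. Then $G$ decomposes in every dimension if and only if $G=G_O$ for some open $O\subseteq(0,1)$.
\end{corollary}

The choice $O=\emptyset$ gives odds ratios and $O=(0,1)$ gives copulas. With $O=(0,\frac12)\cup(\frac12,1)$, one fits the dichotomised table by reweighting and then transforms each variable within its two halves. On general spaces we do not list the transformation groups allowed by (c). They include the triangular increasing maps of a cube (Rosenblatt, 1952).

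No bounded range of dimensions would suffice in Theorem \ref{thm:groups}.

\begin{proposition}\label{prop:exotic}
For $\varepsilon>0$, let $G^\varepsilon$ consist of the marginal operations on $[0,1]$ with $\phi_g$ increasing and $c_g(x)=\varepsilon(\phi_g(x)-x)+\text{constant}$. This group decomposes in every dimension $d\le1/(4\varepsilon)$, but it is not of the form $G_O$.
\end{proposition}

\section{Conclusion}\label{sec:ccl}

Defining dependence as what remains once the margins are known does not by itself single out odds ratios. For admissible distributions it does so once invariance under recoding and coherence over three variables are added. The invariance of dependence under marginal replacement, on which the representation of Geenens (2023) rests, then becomes a theorem. If invariance under recoding is given up, the constructions generated by a group of marginal operations and valid in all dimensions are combinations of reweighting and copula-like transformation.

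Two questions remain open here. One is whether Theorem \ref{thm:main} holds for arbitrary supports and unbounded densities without continuity. The other is to describe the groups which decompose in dimension two, a larger family by Proposition \ref{prop:exotic}.

\section*{References}
{\footnotesize\setlength{\parskip}{1pt}
Altham, P.M.E. (1970). The measurement of association of rows and columns for an $r\times s$ contingency table. \emph{J. R. Stat. Soc. B} 32, 63--73.

Balinski, M.L., Demange, G. (1989). An axiomatic approach to proportionality between matrices. \emph{Math. Oper. Res.} 14, 700--719.

Beurling, A. (1960). An automorphism of product measures. \emph{Ann. Math.} 72, 189--200.

Carlier, G., Laborde, M. (2020). A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52, 709--717.

Chentsov, N.N. (1982). \emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society.

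Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.

Csisz\'ar, I. (1991). Why least squares and maximum entropy? \emph{Ann. Statist.} 19, 2032--2066.

Edwards, A.W.F. (1963). The measure of association in a $2\times2$ table. \emph{J. R. Stat. Soc. A} 126, 109--114.

Geenens, G. (2023). Towards a universal representation of statistical dependence. arXiv:2302.08151.

Geenens, G., Kojadinovic, I., Martini, T. (2025). The empirical discrete copula process. arXiv:2506.12316.

Kateri, M., Papaioannou, T. (1995). $f$-divergence association models. \emph{Int. J. Math. Stat. Sci.} 3, 179--203.

Lin, Y.-Y. (2026). A Sklar-type decomposition for positive binary distributions and a Gibbs interpretation. arXiv:2610.12805.

Mosteller, F. (1968). Association and estimation in contingency tables. \emph{J. Amer. Statist. Assoc.} 63, 1--28.

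Nussbaum, R.D. (1993). Entropy minimization, Hilbert's projective metric, and scaling integral kernels. \emph{J. Funct. Anal.} 115, 45--99.

Osius, G. (2009). Asymptotic inference for semiparametric association models. \emph{Ann. Statist.} 37, 459--489.

Polymath, D.H.J. (2018). Homogeneous length functions on groups. \emph{Algebra Number Theory} 12, 1773--1786.

Rokhlin, V.A. (1952). On the fundamental ideas of measure theory. \emph{Amer. Math. Soc. Transl.} 71.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 470--472.

Shannon, C.E. (1949). Communication theory of secrecy systems. \emph{Bell Syst. Tech. J.} 28, 656--715.

Shore, J.E., Johnson, R.W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. \emph{IEEE Trans. Inform. Theory} 26, 26--37.

Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publ. Inst. Statist. Univ. Paris} 8, 229--231.

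Yule, G.U. (1912). On the methods of measuring association between two attributes. \emph{J. R. Stat. Soc.} 75, 579--652.
\par}

\appendix

\section{Proof of Lemma \ref{lem:scaling}}\label{app:A}

Let $q$ be an admissible density with support $\Ss$ and the required margins. Put $\Psi(s)=\int_{-\infty}^s\psi$ and $F=\sum_if_i(x_i)$. Over bounded $f_1,\dots,f_d$, maximise the concave functional
\[J=\int_\Ss\big(qF-\Psi(h+F)\big)\,\dd m .\]
Since $q$ is bounded above and below on $\Ss$, and $\Psi$ is positive and grows at least exponentially, the integrand is at most $C-|F|/C$ for some constant $C$.

Maximising over $f_i$ alone gives the bounded function which makes the integrals of $\psi(h+F)$ and of $q$ agree on each section of $\Ss$ at fixed $x_i$. Points of one cell have the same section. By the growth condition on $\psi$, the oscillation of this $f_i$ on each cell is at most $M=\operatorname{osc}_\Ss h+\operatorname{osc}_\Ss\log q$. After one such update of each coordinate, a maximising sequence thus has $f_i=a_i+b_i$, with $a_i$ constant on cells and $|b_i|\le M$.

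Along that sequence $\int_\Ss|F|\,\dd m$ is bounded, so $\sum_ia_i$ is uniformly bounded on $\Ss$. The linear map $(a_i)\mapsto(\sum_ia_i)|_\Ss$ has a finite-dimensional domain. We may therefore replace the $a_i$ by uniformly bounded functions without changing $F$ on $\Ss$. On uniformly bounded functions, $J$ is concave and $L_2$-continuous, hence weakly upper semicontinuous. A weak limit point is thus a maximiser, and its first-order conditions are the marginal constraints.

If $F$ and $F'$ both give the required margins, then $\int_\Ss(F-F')\big(\psi(h+F)-\psi(h+F')\big)\dd m=0$. As $\psi$ is strictly increasing, $F=F'$ on $\Ss$. This proof does not require the spaces to be standard Borel. \qed

\section{Proofs of the main results}

\subsection*{Proof of Lemma \ref{lem:recode}}

Both implications in (D2) are equivalences. For relabellings, use the inverse. For noise, suppose that $\pi\otimes\lambda\sim\pi'\otimes\lambda$. Then $\pi$ and $\pi'$ have the same support, so (D1) gives $\pi''\sim\pi$ with the margins of $\pi'$. The distributions $\pi''\otimes\lambda$ and $\pi'\otimes\lambda$ are equivalent and have the same margins. Hence $\pi''=\pi'$.

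We use the following theorem of Rokhlin (1952). Let $t$ be a statistic on a standard Borel probability space $(\Omega,P)$, such that almost all conditional distributions given $t$ are atomless. Then there is a Borel map $w$ such that $(t,w)$ is an isomorphism, up to null sets, onto $(\T\times[0,1],t_*P\otimes\lambda)$.

Applied to $(\Y\times[0,1],\rho\otimes\lambda)$, this gives a relabelling $(t,w)$. It takes $\pi\otimes\lambda$ to $\pi^t\otimes\lambda$ and $\pi'\otimes\lambda$ to $(\pi')^t\otimes\lambda$. In particular $\pi^t$ and $(\pi')^t$ are admissible, and the lemma follows. \qed

\subsection*{Proof of Lemma \ref{lem:noise}}

The \emph{type} of a pair of regular kernels $(r,r')$ is the family, indexed by $y$, of the distributions of $L=\dd r'_y/\dd r_y$ under $r_y$. Apply Lemma \ref{lem:recode} with $\rho=\pi_Yr$ and the statistic $(y,L)$. For any admissible $\pi,\tilde\pi$ on $\X\times\Y$, it shows that
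\begin{equation}\label{eqn:type}
\text{whether }\pi r\sim\tilde\pi r'\text{ holds depends on }(r,r')\text{ only through its type.}
\end{equation}
Two pairs of the same type may induce different reference measures on the range of $(y,L)$, but the identity is a relabelling between them.

For positive weights $w_1,\dots,w_n$ summing to 1, let $[r_1,\dots,r_n]_w$ be the kernel which draws an index $i$ with probability $w_i$, draws $u$ from $r_i$, and reports $(i,u)$. Equal weights are omitted from the notation. The type of a change of weights depends neither on $y$ nor on the $r_i$.

\emph{Step 1: the product distributions form one class.} If $\Y$ is a single point, every Fr\'echet class is a singleton, so all distributions are equivalent by (D1). Lemma \ref{lem:recode} with a constant statistic then gives $\mu\otimes\nu\sim\mu'\otimes\nu$ on any spaces. By symmetry, $\mu'\otimes\nu\sim\mu'\otimes\nu'$. By (D1), this class contains nothing else.

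\emph{Step 2: noise which does not depend on $y$.} Let $\Fs$ be the set of admissible distributions with a given support and given margins $\mu,\nu$. Take $\pi\in\Fs$ and regular distributions $u,u'$ on $\U$. Apply (D3) to $\pi\otimes u$ and the margins $\mu,\nu,u'$, which are those of $\pi\otimes u'$. By Step 1 in the split $U|(X,Y)$, the result has the form $\tilde\pi\otimes u'$ with $\tilde\pi\in\Fs$. The split $X|(Y,U)$ gives
\[\pi\otimes u\sim\tilde\pi\otimes u' .\]
By (D1), this relation determines $\tilde\pi\in\Fs$. Write $\tilde\pi=h_{u,u'}\pi$.

We have $h_{u,u}=\mathrm{id}$ and $h_{u',u''}h_{u,u'}=h_{u,u''}$, so these maps are bijections of $\Fs$. By (\ref{eqn:type}), $h_{u,u'}$ depends only on the type of $(u,u')$. Any two such maps commute, since one can pass from $u\otimes v$ to $u'\otimes v'$ by changing the factors in either order.

Let $h_s$ be the map for the passage from $[u,u]_{(s,1-s)}$ to $[u',u]_{(s,1-s)}$. Changing the entries of $[u,u,u,u]$ one at a time gives $h_{1/2}=h_{1/4}^2$ and $h_{u,u'}=h_{1/4}^4$. Let $k$ be the map for changing the weights from $(\frac14,\frac34)$ to $(\frac12,\frac12)$. Then $h_{1/2}k=kh_{1/4}$, and commutativity gives $h_{1/2}=h_{1/4}$. Thus $h_{1/4}=\mathrm{id}$, and $\pi\otimes u\sim\pi\otimes u'$.

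From now on fix $\pi$, and write $r\equiv r'$ for $\pi r\sim\pi r'$. By (\ref{eqn:type}), $r\equiv r'$ whenever the type of $(r,r')$ does not depend on $y$. In particular, weights may be changed freely.

\emph{Step 3: exchanging two kernels.} Let $r,r'$ be regular kernels. Put $\ell=\log L$ and choose $M>0$ with $|\ell|\le M$. Let $v$ be the uniform distribution on $V=\{0,1\}\times[-M,M+1]$, and let $a(i,s)\propto e^s$ be a probability density with respect to $v$. For each $(y,u)$, let $\sigma$ be the involution of $V$ which exchanges
\[(0,s)\longleftrightarrow(1,s+\ell(y,u)),\qquad 0\le s\le1,\]
and fixes all other points. It preserves $v$. Hence, under the kernel $q=r\otimes v$, both $a$ and $a\circ\sigma$ have a distribution which does not depend on $y$. Step 2 gives
\[aq\equiv q\equiv(a\circ\sigma)q .\]

We compute the type of the outer pair. Put $\epsilon=\int_{\{0\}\times[0,1]}a\,\dd v$. On $\{0\}\times[0,1]$ the likelihood ratio is $L$, and $aq$ has mass $\epsilon\,r_y(\dd u)$ there. On $\{1\}\times[\ell,\ell+1]$ the ratio is $1/L$, and the mass is $\epsilon e^\ell r_y(\dd u)=\epsilon\,r'_y(\dd u)$. Elsewhere the ratio is 1. By (\ref{eqn:type}),
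\begin{equation}\label{eqn:swap}
[r,r',r]_w\equiv[r',r,r]_w
\end{equation}
for $w=(\epsilon,\epsilon,1-2\epsilon)$. Changing the weights on both sides gives (\ref{eqn:swap}) for every $w$.

\emph{Step 4: cancellation.} Use (\ref{eqn:type}) and (\ref{eqn:swap}), first with $w=(\frac12,\frac14,\frac14)$ and then with $w=(\frac14,\frac14,\frac12)$:
\[[r,r,r',r]\equiv[r',r',r,r]\equiv[r',r,r',r].\]
The two ends differ only in their first entry. By (\ref{eqn:type}), any one of four equally weighted entries may therefore be changed from $r$ to $r'$. Four such changes give $[r,r,r,r]\equiv[r',r',r',r']$. This pair has the type of $(r,r')$, so $r\equiv r'$. \qed

\subsection*{Proof of Proposition \ref{prop:suff}}

Take the relabelling $(t,w)$ from the proof of Lemma \ref{lem:recode}, with $\rho=\pi_Y$. It sends $\pi\otimes\lambda$ to $\pi^t\otimes\lambda$, and $\pi'\otimes\lambda$ to some $\xi\sim\pi^t\otimes\lambda$. As equivalent distributions have the same support, $(\pi')^t$ is admissible with the support of $\pi^t$. By (D1), some $\eta\sim\pi^t$ has the margins of $(\pi')^t$.

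Let $r$ be the conditional distribution of $w$ given $t$ under $\xi$, which is a regular kernel. Lemma \ref{lem:noise} and (D2) give
\[\eta r\sim\eta\otimes\lambda\sim\pi^t\otimes\lambda\sim\xi .\]
The two ends have the same margins, so $\xi=\eta r$. Hence $(\pi')^t=\eta\sim\pi^t$, and $X$ is independent of $w$ given $t$. Since $Y$ is a function of $(t,w)$, the statistic $t$ is sufficient under $\pi'$. \qed

\subsection*{Proof of Proposition \ref{prop:odds}}

Let $(\mu,\nu)$ and $(\mu',\nu)$ be the margins of $\pi$ and $\pi'$, and let $p,p'$ be their densities with respect to $m\otimes\nu$. Let $\tau$ have density $p(x_1,y)p(x_2,y)$ with respect to $m\otimes m\otimes\nu$. It is admissible. The density $p'(x_1,y)p(x_2,y)$ shows that the margins $\mu',\mu,\nu$ are feasible on its support. Let $\tau'$ be given by (D3) for these margins.

In the split $X_1|(X_2,Y)$ of $\tau$, the statistic $Y$ is sufficient. By Proposition \ref{prop:suff}, $X_1$ and $X_2$ are independent given $Y$ under $\tau'$, and the distribution of $(X_1,Y)$ is equivalent to $\pi$. It has margins $\mu',\nu$, so it is $\pi'$. The split $X_2|(X_1,Y)$ shows likewise that $(X_2,Y)$ has distribution $\pi$. Thus $\tau'$ has density $p'(x_1,y)p(x_2,y)$.

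In the split $Y|(X_1,X_2)$ of $\tau$, the unordered pair is sufficient. It is a statistic, as it can be coded by the minimum and maximum after a Borel embedding of $\X$ in $\mathbb R$. By Proposition \ref{prop:suff} it is sufficient under $\tau'$. So, with $N(x_1,x_2)=\int p'(x_1,y)p(x_2,y)\,\nu(\dd y)$,
\[\frac{p'(x_1,y)p(x_2,y)}{N(x_1,x_2)}=\frac{p'(x_2,y)p(x_1,y)}{N(x_2,x_1)}\qquad\tau\text{-a.e.}\]
Therefore $D(x_1,y)-D(x_2,y)$ does not depend on $y$, which is the claim. \qed

\subsection*{Proof of Proposition \ref{prop:replace}}

Write the two distributions as $\pi$ and $\alpha\pi$, where $\log\alpha$ is a bounded function of $x$. Let $B_1,\dots,B_J$ be the cells of $\Y$. For a large prime $n$, partition $\mathbb Z_n$ into sets $A_1,\dots,A_J$ with $|A_j|\ge2$ for all $j$ and $|A_1|>2n/3$. Each atomless space $B_j\times[0,1]$ can be relabelled as $A_j\times(\mathbb R/\mathbb Z)$. Since (D2) holds in both directions, we may assume that $\Y$ is the compact group $\mathbb Z_n\times(\mathbb R/\mathbb Z)$, with its Haar probability as reference measure and with cells $A_j\times(\mathbb R/\mathbb Z)$.

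Let $p$ be the density of $\pi$, and let $(X,K,Z)$ have the admissible distribution $\tau$ with density $p(x,k+z)$. Under both $\tau$ and $\alpha\tau$, the variables $K$ and $Z$ are uniform. Let $\tau'$ be given by (D3) for the margins of $\alpha\tau$, and put $D=\log(\dd\tau'/\dd\tau)$, a bounded function. We show that $\tau'=\alpha\tau$.

Consider the split $(X,K)|Z$. Call $(x,k)$ a neighbour of $z$ if $(x,k,z)$ lies in the support. Any three values of $z$ have a set of common neighbours of positive measure. Indeed, any three translates of $A_1$ intersect, and a set of $x$ of positive measure has the first cell in its section.

The $Z$-margin is unchanged, so Proposition \ref{prop:odds} applies. For almost all $z,z'$, the difference $D(x,k,z)-D(x,k,z')$ takes the same value $\Delta(z,z')$ at almost all common neighbours. A common neighbour of three points gives $\Delta(z,z')=\Delta(z,z'')-\Delta(z',z'')$ almost everywhere. Fixing a suitable $z''$, we get $\Delta(z,z')=f_3(z)-f_3(z')$ with $f_3$ bounded. Hence $D=F(x,k)+f_3(z)$ on the support.

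The split $(X,Z)|K$ gives in the same way $D=F'(x,z)+f_2(k)$. For almost every $x$, therefore,
\[F(x,k)-f_2(k)=F'(x,z)-f_3(z)\qquad\text{for almost all }(k,z)\text{ with }k+z\in A\times(\mathbb R/\mathbb Z),\]
where $A\subseteq\mathbb Z_n$ depends on $x$ and has at least two elements. Whenever $i+j\in A$, the left side on the circle indexed by $i$ and the right side on the circle indexed by $j$ equal the same constant. The bipartite graph with these edges $(i,j)$ is connected, because a non-zero difference of elements of $A$ generates $\mathbb Z_n$. Both sides thus equal a function $f_1(x)$.

We have shown that $D=f_1(x)+f_2(k)+f_3(z)$ with bounded terms. Uniqueness in Lemma \ref{lem:scaling}, with $\psi=\exp$, gives $\tau'=\alpha\tau$. So $\tau\sim\alpha\tau$ in the split $X|(K,Z)$. Lemma \ref{lem:recode} with the statistic $k+z$ gives $\pi\sim\alpha\pi$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

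For admissible distributions, the functions $\log\alpha$ and $\log\beta$ in (\ref{eqn:yule}) are automatically bounded. Indeed, their sum is bounded on each product of cells in the support, and every cell occurs in such a product.

The relation (\ref{eqn:yule}) clearly satisfies (D2). Lemma \ref{lem:scaling} with $\psi=\exp$ gives (D1) for $d=2$ and (D3) for $d=3$.

Conversely, let $\sim$ satisfy (D1)--(D3). Proposition \ref{prop:replace}, applied to each variable in turn, shows that (\ref{eqn:yule}) implies $\pi\sim\pi'$. Now suppose that $\pi\sim\pi'$. They have the same support, so Lemma \ref{lem:scaling} gives $\pi''=\alpha\beta\pi$ with the margins of $\pi'$. Then $\pi''\sim\pi\sim\pi'$, and $\pi''=\pi'$ by (D1). \qed

\subsection*{Proof of Corollary \ref{cor:unbounded}}

Let $p$ and $\alpha\beta p$ be the two densities. Put $\alpha_n=\alpha$ where $1/n\le\alpha\le n$ and $\alpha_n=n^{-2}$ elsewhere, and define $\beta_n$ likewise. Then $\alpha_n\beta_n\le\min(n^2,\alpha\beta+1)$. Choose regular densities $p_n$ with $\|p_n-p\|_1\le n^{-3}$. By dominated convergence, $\alpha_n\beta_np_n\to\alpha\beta p$ in $L_1$. After normalisation, $\alpha_n\beta_np_n$ is equivalent to $p_n$ by Theorem \ref{thm:main}. The continuity assumption concludes. \qed

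\subsection*{Proof of Theorem \ref{thm:groups}}

($\Rightarrow$) We may assume that $\X$ is not a single atom. Marginal operations act linearly on signed measures with bounded density, and
\begin{equation}\label{eqn:cocycle}
c_{gh}=c_g\circ\phi_h+c_h .
\end{equation}

\emph{Step 1: only scalars preserve margins.} Let $d\ge5$ and $g\in G$, and suppose that $g^{\otimes d}\pi$ has the margins of $\pi$ for some regular $\pi$. We claim that $g$ is a scalar.

Choose non-zero signed measures $k,k'$ with bounded densities such that $k(\X)=0$ and $(gk')(\X)=0$. For any $\eta$ with bounded density, put
\[\kappa=k\otimes k\otimes k'\otimes k'\otimes\eta\otimes m^{\otimes(d-5)} .\]
All margins of $\kappa$ and of $g^{\otimes d}\kappa$ vanish. For small $|\epsilon|$, the distribution $\pi+\epsilon\kappa$ is regular and has the same margins as its image under $g^{\otimes d}$. As $G$ decomposes, it equals that image. So $g^{\otimes d}\kappa=\kappa$, and $g\eta$ is proportional to $\eta$ for every $\eta$. This proves the claim.

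Taking $\pi=\mu^{\otimes5}$ shows that only the identity fixes a regular measure. Carrying $\mu\otimes\mu$ to the margins $\mu',\mu'$ shows that $g\mu\propto\mu'$ for some $g\in G$. Since $G$ contains the scalars, it acts freely and transitively on regular finite measures.

\emph{Step 2: $c_g\circ\phi_g\ge c_g$ for every $g\in G$.} Suppose that this fails for some $g$, and drop the subscript. There is then a regular distribution $\tilde\mu$ with $\int c\circ\phi\,\dd\tilde\mu<\int c\,\dd\tilde\mu$. Put $\mu=\phi_*\tilde\mu$. After multiplying $g$ by a scalar,
\[\int c\,\dd\mu<0<\int c\,\dd\tilde\mu .\]
Let $\Sigma=\sum_{i=1}^dc(x_i)$. For a bounded symmetric function $A$ on $\X^d$, let $\Lambda A\in L_\infty\times L_\infty$ be the pair formed by the one-dimensional marginal densities of $A$ and of $e^\Sigma A$. Let $b_0$ be the pair of densities of $\mu$ and $\tilde\mu$. We solve $\Lambda A=b_0$ for large $d$.

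Choose $\rho,\delta>0$ so that every $b=(p,q)$ with $\|b-b_0\|\le2\rho$ has two properties. First, $p$ and $q$ are bounded below by a fixed positive constant. Second, the mean of $c$ is at most $-2\delta$ under $\bar p=p/\|p\|_1$ and at least $2\delta$ under $\bar q=q/\|q\|_1$. Define
\[A_b=\|p\|_1\,\bar p^{\otimes d}\,\mathbf 1_{\{\Sigma\le-\delta d\}}+e^{-\Sigma}\,\|q\|_1\,\bar q^{\otimes d}\,\mathbf 1_{\{\Sigma\ge\delta d\}}+\epsilon .\]
By Chebyshev's inequality, the first term has marginal density $p\,(1-O(1/d))$, uniformly in $x_1$ and $b$. The second has marginal density at most $e^{-\delta d}q$. After multiplication by $e^\Sigma$, the first has marginal density at most $e^{-\delta d}p$, and the second has $q\,(1-O(1/d))$. Fix $d\ge5$ large and then $\epsilon>0$ small. For all such $b$ we obtain
\[\|\Lambda A_b-b\|\le\rho\qquad\text{and}\qquad\epsilon\le A_b\le C,\]
with $C$ independent of $b$.

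We remove the error by successive approximation, as in the proof of the open mapping theorem. Set $e_0=0$, and for $n\ge1$ set
\[A^{(n)}=A_{b_0+2e_{n-1}},\qquad e_n=b_0+2e_{n-1}-\Lambda A^{(n)} .\]
Inductively $\|e_n\|\le\rho$. The function $A=\sum_{n\ge1}2^{-n}A^{(n)}$ lies between $\epsilon$ and $C$, and $\Lambda A=b_0$ by telescoping. It is the density of a regular $\pi$ whose margins are all $\mu$, while those of $e^\Sigma\pi$ are all $\tilde\mu$. The margins of $g^{\otimes d}\pi$ are then $\phi_*\tilde\mu=\mu$. By Step 1, $g$ is a scalar, a contradiction.

\emph{Step 3: commutators do not reweight.} Put $\ell(g)=\|c_g\|_\infty$. By (\ref{eqn:cocycle}), $\ell(gh)\le\ell(g)+\ell(h)$. By Step 2,
\[2c_g\le c_{g^2}\le2\,c_g\circ\phi_g .\]
The essential supremum and infimum of $c_{g^2}$ are thus twice those of $c_g$, and $\ell(g^2)=2\ell(g)$.

Proposition 2.1 of Polymath (2018), with its constant equal to zero, states the following. If a real function on a group satisfies $\ell(gh)\le\ell(g)+\ell(h)$ and $\ell(g^2)\ge2\ell(g)$ for all $g,h$, then $\ell(ghg^{-1}h^{-1})\le0$ for all $g,h$. Hence the subgroup $H=\{g\in G:c_g=0\}$ contains all commutators. It is normal, and $G/H$ is abelian.

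\emph{Step 4: the $\sigma$-field.} Let $\Is$ consist of the sets invariant, up to null sets, under $\phi_k$ for every $k\in H$. As $H$ is normal, each $\phi_g$ maps $\Is$ onto itself. For $k\in H$ and $g\in G$, write $gk=k'g$ with $k'\in H$. Then (\ref{eqn:cocycle}) gives $c_g\circ\phi_k=c_g$, so every $c_g$ is $\Is$-measurable.

Consequently $G$ acts on the restrictions of regular measures to $\Is$. This action is transitive. It is commutative, since $H$ acts trivially. It preserves the distance $\theta(\mu,\mu')=\|\log(\dd\mu|_\Is/\dd\mu'|_\Is)\|_\infty$. It follows that $\theta(g\mu,\mu)$ does not depend on $\mu$.

Take $\mu=e^fm$ with $f\in L_\infty(\Is)$. Then $g\mu=e^{f\circ\phi_g^{-1}}gm$, and so
\[\|f\circ\phi_g^{-1}-f\|_\infty\le2\,\theta(gm,m).\]
Replacing $f$ by arbitrarily large multiples shows that the left side is zero. This is (a). It implies that $g\mu$ and $e^{c_g}\mu$ agree on $\Is$. Transitivity now gives (b), and free transitivity gives (c).

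($\Leftarrow$) Let $\pi$ be regular on $\X^d$, and let regular target margins be given. Apply Lemma \ref{lem:scaling} with $\psi=\exp$ on $\Is^{\otimes d}$. It gives $f_i\in L_\infty(\Is)$ such that the margins of $e^{\sum f_i}\pi$ agree with the targets on $\Is$. By (b), choose $g_i\in G$ with $c_{g_i}=f_i$. By (a), the margins of $(g_1\otimes\dots\otimes g_d)\pi$ also agree with the targets on $\Is$. The transformations in (c) then correct each margin without affecting the others.

For uniqueness, suppose that $(g_1\otimes\dots\otimes g_d)\pi$ has the margins of $\pi$. By (a), it agrees with $e^{\sum c_{g_i}}\pi$ on $\Is^{\otimes d}$. Lemma \ref{lem:scaling} gives $\sum_ic_{g_i}(x_i)=0$. So the $c_{g_i}$ are constants summing to zero, and we may take them all to be zero. Each $g_i$ then fixes the $i$th margin, and is the identity by (c). \qed

\subsection*{Proof of Corollary \ref{cor:discrete}}

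Discard the points of mass zero. Suppose that two points $x,x'$ are not separated by $\Is$. Moving mass between them gives regular distributions $\mu$ which agree with $m$ on $\Is$, with uncountably many values of $\mu\{x\}$. But $(\phi_*m)\{x\}$ is always one of the countably many point masses of $m$, which contradicts (c). So $\Is$ contains all sets, and by (a) and (b), $G$ is the group of all reweightings. That group satisfies (a)--(c). \qed

\subsection*{Proof of Corollary \ref{cor:interval}}

Let $\Is_O$ be the $\sigma$-field generated by the Borel functions which are constant on each component of $O$. Two regular distributions which agree on $\Is_O$ have the same distribution function outside $O$. The unique increasing map between them therefore fixes all points outside $O$. So $G_O$ satisfies (a)--(c) with $\Is=\Is_O$.

Conversely, let $G$ satisfy (a)--(c). Take a bounded $f$ with $\mathbb E(f\,|\,\Is)=0$, and put $F(x)=\int_0^xf$. For small $|\epsilon|$, the distribution $(1+\epsilon f)\lambda$ agrees with $\lambda$ on $\Is$. The only increasing map sending it to $\lambda$ is $x\mapsto x+\epsilon F(x)$. By (c) and (a), every $u\in L_\infty(\Is)$ satisfies $u(x+\epsilon F(x))=u(x)$ for almost all $(x,\epsilon)$. By Fubini's theorem and the continuity of $F$, the function $u$ is locally almost everywhere constant on $\{F\ne0\}$. Let $O$ be the union of these open sets over all such $f$. Then $\Is\subseteq\Is_O$.

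Each such $F$ vanishes outside $O$. So $f=0$ almost everywhere outside $O$, and $f$ integrates to zero over each component. Hence $\int uf=0$ for every $u\in L_\infty(\Is_O)$. The choice $f=u-\mathbb E(u\,|\,\Is)$ shows that $u$ is $\Is$-measurable, so $\Is=\Is_O$.

By (a), each $\phi_g$ preserves $[0,x]$ for $x\notin O$. Together with (b), this gives $G\subseteq G_O$. Both groups act freely and transitively on regular measures, so they are equal. \qed

\subsection*{Proof of Proposition \ref{prop:exotic}}

The group $G^\varepsilon$ is the conjugate of $G_{(0,1)}$ by multiplication by $e^{\varepsilon x}$. It contains operations which move every interior point and have non-constant $c_g$, so it is not of the form $G_O$.

Given a regular $\pi$, let $(U_1,\dots,U_d)$ follow the copula of the distribution proportional to $e^{-\varepsilon\sum x_i}\pi$. The class of $\pi$ consists of the distributions of $(Q_1(U_1),\dots,Q_d(U_d))$, reweighted by $e^{\varepsilon\sum x_i}$ and normalised, where the $Q_i$ are increasing relabellings. Put
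\[b_i(u)=\mathbb E\Big(\exp\Big(\varepsilon\sum_{j\ne i}Q_j(U_j)\Big)\,\Big|\,U_i=u\Big)\in[1,e^{\varepsilon d}].\]
Let $B_i$ be the distribution function with density proportional to $b_i$. Let $R_i$ be the quantile function of the distribution proportional to $e^{-\varepsilon x}\mu_i$, where $\mu_i$ is the $i$th target margin. The margins are the required ones exactly when $Q_i=R_i\circ B_i$ for all $i$.

Regard this as a fixed-point equation for $d$-tuples of measurable maps $[0,1]\to[0,1]$, with the complete metric $\max_i\|Q_i-Q_i'\|_1$. Each $R_i\circ B_i$ is an increasing relabelling. As the $U_j$ are uniform,
\[\|b_i-b_i'\|_1\le\varepsilon d\,e^{\varepsilon d}\max_j\|Q_j-Q_j'\|_1,\qquad\text{and}\qquad\|B_i-B_i'\|_\infty\le2\|b_i-b_i'\|_1 .\]
The slope of $B_i$ is at least $e^{-\varepsilon d}$. Two increasing homeomorphisms of $[0,1]$ are at the same $L_1$-distance as their inverses, so
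\[\|R_i\circ B_i-R_i\circ B_i'\|_1\le\|B_i^{-1}-(B_i')^{-1}\|_\infty\le e^{\varepsilon d}\|B_i-B_i'\|_\infty .\]
For $\varepsilon d\le\frac14$, the Lipschitz constant is thus at most $2\varepsilon d\,e^{2\varepsilon d}\le\frac12e^{1/2}<1$. There is exactly one fixed point. \qed

\end{document}
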